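\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scan}{\mathsf{Scan}}

\title{A Depth-First Proof of the Multi-layer\\ Information Bottleneck Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate-relevance region of the multi-layer information bottleneck (IB) problem, due to Yang, Piantanida and G\"und\"uz, is given a short and self-contained proof. The encoders of all layers are produced by one deterministic depth-first scan of a tree. A node is entered only if enough of the source is uncovered at that node, and the threshold rises by a fixed step per level. Averaging then bounds the probability left uncovered, and disjointness bounds all the rates at once. Random codebooks, typical sequences and the Markov lemma are not used. Besides basic properties of entropy, the only result invoked is the weak law of large numbers. A counterexample shows that the scan fails with equal thresholds.
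\end{abstract}

\section{Introduction}
A learning system must discard most of its input while keeping what matters for its task. The information bottleneck (IB) method of Tishby \emph{et al.}~\cite{tishby} treats this as a compression problem, in which a description of an observable variable $X$ is judged by its mutual information with a hidden variable $Y$. Gilad-Bachrach \emph{et al.}~\cite{gilad} give the coding theorem for one description, and Tian and Chen~\cite{tianchen} study successive descriptions with a common hidden variable. Yang \emph{et al.}~\cite{yang} consider a chain of $L$ encoders, each with its own hidden variable, and determine all achievable rates and relevances.

The converse of their theorem is a short chain-rule computation, so the work lies in the direct part. In~\cite{yang} it rests on a random superposition codebook, a joint typicality covering argument at each layer, and the Markov lemma. Mahvari \emph{et al.}~\cite{mahvari}, who treat a common hidden variable, likewise rely on hierarchical random codes. One can instead reduce the problem to successive refinement~\cite{koshelev,rimoldi} under logarithmic loss, but a nested covering must then be built for that problem. Zhou \emph{et al.}~\cite{zhou}, among others, use a two-layer type covering lemma. Matsuta and Uyematsu~\cite{matsuta} avoid types by estimating nested expectations over a two-layer random codebook; their Corollary~1 is the closest statement to our Lemma~\ref{lem} that we know. The strong functional representation lemma of Li and El Gamal~\cite{li} can also be applied layer by layer. That route needs an entropy estimate for a Poisson construction, the removal of common randomness, and a conversion from variable to fixed length.

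In this work, we build the nested covering directly. The values of the auxiliary variables already form a tree. We scan it depth first, and enter a node of level $l$ only if the conditional probability that remains to be covered there exceeds $l\delta$. When we leave the node, this probability is at most $(l-1)\delta$. Every visit therefore makes progress $\delta$, which limits the number of visits at each level. There is no codebook ensemble to analyze or derandomize, and there are no incremental rates or layer-by-layer error events.

For one layer, the scan is Feinstein's maximal code construction~\cite{feinstein} applied to the backward channel, an idea used by Csisz\'ar and K\"orner~\cite{ck} to prove the rate-distortion theorem. Recursive greedy covering on trees is also familiar from the group Steiner problem; see Chekuri \emph{et al.}~\cite{chekuri}. Our contribution is the use of staggered thresholds to carry Feinstein's argument through any number of layers, which we have not seen elsewhere. The remaining steps are standard, and are written out in full. Relevance is bounded through the logarithmic loss~\cite{courtade}, with the hidden variable averaged out as in~\cite{dobrushin}. The converse is a condensed form of the one in~\cite{yang}, whose choice of auxiliary variables goes back to source coding with side information~\cite{ak}.

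Section II recalls the problem and states the theorem. Section III presents the scan, and Section IV illustrates it. Section V concludes. The complete proof consists of Section III and the two Appendices.

\section{Problem formulation}
Logarithms are to base $2$, and $[1:a]\triangleq\{1,\dots,\lfloor a\rfloor\}$. The \textit{observable variable} $X$ and the \textit{hidden variables} $Y_1,\dots,Y_L$ have finite alphabets and an arbitrary joint probability mass function (pmf). We write $(X^n,Y_1^n,\dots,Y_L^n)$ for $n$ independent copies. Throughout, tuples $(R_1,\dots,R_L,\mu_1,\dots,\mu_L)$ are non-negative, with $R_1\geq\cdots\geq R_L$.

An $(n,R_1,\dots,R_L)$ \textit{code} starts from $Z_0\triangleq X^n$ and applies deterministic maps $f_1,\dots,f_L$ to produce $Z_l=f_l(Z_{l-1})\in[1:2^{nR_l}]$.

\begin{Definition}(Achievability)
A tuple is achievable if, for each $\epsilon>0$ and all large $n$, some $(n,R_1,\dots,R_L)$ code has
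\begin{equation}\label{eq:ach}
\frac1n I(Y_l^n;Z_l)\geq\mu_l-\epsilon,\qquad l=1,\dots,L.
\end{equation}
The achievable tuples form the rate-relevance region $\mathcal R$.
\end{Definition}

Given auxiliary variables $U_1,\dots,U_L$ with finite alphabets,\footnote{Infinite auxiliary alphabets give the same closure in Theorem~\ref{thm}, since finite quantizations approximate the mutual informations involved.} we write $V_l\triangleq(U_l,\dots,U_L)$.

\begin{Theorem}[Yang \emph{et al.}~\cite{yang}]\label{thm}
The region $\mathcal R$ is the closure of the set of tuples for which some pmf $p(x,y_1,\dots,y_L)\,p(u_1,\dots,u_L|x)$ gives
\begin{equation}\label{eq:region}
R_l\geq I(X;V_l),\quad \mu_l\leq I(Y_l;V_l),\quad l=1,\dots,L.
\end{equation}
\end{Theorem}
\begin{proof}
Appendix A derives the direct part from Lemma~\ref{lem} below. Appendix B proves the converse.
\end{proof}

\section{Depth-First Covering for Multi-Layer IB}
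In this section $(X,U_1,\dots,U_L)$ is any collection of random variables with finite alphabets. No block structure is assumed.

\begin{Definition}
The nodes of level $l\in[1:L]$ are the values of $V_l$ that have positive probability. The root, of level $L+1$, is the empty tuple $V_{L+1}$. The parent of a node is obtained by deleting its first entry. Nodes of level $1$ are called leaves, and $v_l$ denotes the level-$l$ ancestor of a leaf $v=v_1$.
\end{Definition}

For a set $G$ of pairs $(x,v)$, where $v$ is a leaf, we also write $G$ for the event $\{(X,V_1)\in G\}$.

\begin{Lemma}\label{lem}
Let $\delta,M_1,\dots,M_L>0$, and suppose that every $(x,v)\in G$ satisfies
\begin{equation}\label{eq:ratio}
p(x|v_l)\leq\delta M_l\,p(x),\qquad l=1,\dots,L.
\end{equation}
Then there are a set $A\subseteq\mathcal X$ and a map $\phi$ from $A$ to the leaves such that
\begin{enumerate}
\item $(x,\phi(x))\in G$ for all $x\in A$;
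\item $\PP(X\in A)\geq\PP(G)-L\delta$;
\item for each $l\in[1:L]$, the level-$l$ ancestor $\phi_l(x)$ of $\phi(x)$ takes fewer than $M_l$ values as $x$ ranges over $A$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We assign points of $\mathcal X$ to leaves, calling a point \emph{free} until it is assigned. At any moment, the \emph{residual} of a node $w$ of level $l$ is
\begin{equation*}
r(w)\triangleq\PP\big(\{X\text{ is free}\}\cap G\,\big|\,V_l=w\big).
\end{equation*}
Residuals never increase. By total probability, the residual of a non-leaf node is a weighted average of those of its children. For $w$ of level $l$, define $\Scan(w)$ as follows.
\begin{itemize}
\item If $l=1$, set $\phi(x)=w$ for every free $x$ with $(x,w)\in G$.
\item If $l>1$, take the children $c$ of $w$ one at a time, in any order, and run $\Scan(c)$ if at that moment $r(c)>(l-1)\delta$.
\end{itemize}
Run $\Scan(\mathrm{root})$, and let $A$ be the set of assigned points. Property 1) holds by construction.

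We claim that for a scanned node $w$ of level $l$,
\begin{equation}\label{eq:exit}
r(w)\leq(l-1)\delta\quad\text{when $\Scan(w)$ ends.}
\end{equation}
For $l=1$ the residual is then $0$. For $l>1$, each child has residual at most $(l-1)\delta$ after its turn, either because it was skipped or by induction. Averaging over the children gives \eqref{eq:exit}. At the root, \eqref{eq:exit} reads $\PP(\{X\notin A\}\cap G)\leq L\delta$, which implies 2).

Now let $w$ be a scanned node of level $l\leq L$, and let $A_w$ be the set of points assigned during $\Scan(w)$. This scan began with $r(w)>l\delta$ and ended with $r(w)\leq(l-1)\delta$. Hence
\begin{equation}\label{eq:progress}
\delta<\PP(X\in A_w\mid V_l=w)\leq\delta M_l\,\PP(X\in A_w),
\end{equation}
where the second inequality follows from \eqref{eq:ratio}, since each $x\in A_w$ has $(x,\phi(x))\in G$ and $\phi_l(x)=w$. The sets $A_w$ of level $l$ are disjoint, and each has probability above $1/M_l$. So fewer than $M_l$ nodes of level $l$ are scanned, which proves 3).
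\end{proof}

\section{Examples}
Neither example is needed for the proof of Theorem~\ref{thm}.

\subsection{Successive Refinement with Distortion Constraints}
Let $d_l(x,u_l)$ be finite distortion measures, and suppose that $R_l>I(X;V_l)$ and $D_l>\EE\,d_l(X,U_l)$ for all $l$. Apply Lemma~\ref{lem} to $n$ independent copies of $(X,U_1,\dots,U_L)$, with $\delta=1/n$ and $M_l=2^{nR_l}$. Let $G$ consist of the pairs that satisfy \eqref{eq:ratio} and have average $d_l$-distortion at most $D_l$ for every $l$. The weak law of large numbers gives $\PP(G)\to1$, so $\PP(X^n\in A)\to1$. Map the sequences outside $A$ to any leaf already in use, and let layer $l$ output $\phi_l(X^n)$. All $L$ distortion constraints then hold with probability tending to one. This is the direct part of the successive refinement theorem~\cite{koshelev,rimoldi}, stated for the codes of Section II.

\subsection{Counterexample on Equal Thresholds}
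Let $L=2$, $\delta=1/3$ and $N\geq3$. Take $X=(S,T)$ uniform on $[1:N]\times\{0,1,2\}$, $U_1=S$, and $U_2$ uniform on $[1:N]$ and independent of $X$. Let
\begin{equation*}
G=\{S=U_1\neq U_2,\ T=0\}\cup\{S=U_1=U_2,\ T\neq0\}.
\end{equation*}
Then \eqref{eq:ratio} holds with $M_1=3N$ and $M_2=3$.

Suppose that the scan used the threshold $\delta$ at both levels. A leaf $(u_1,u_2)$ with $u_1\neq u_2$ starts with residual $1/3$, so it is never scanned. The points with $T=0$ therefore stay free, and these residuals stay at $1/3$. A leaf $(u,u)$ has residual $2/3$ until it is scanned. Thus every node $u$ of level $2$ has residual $\frac13+\frac1{3N}>\delta$ when its turn comes, and its leaf $(u,u)$ is used. So $\phi_2$ takes $N$ values, and property 3) fails by an arbitrarily large factor.

\section{Conclusion}
The rate-relevance region of the multi-layer IB problem was derived from one deterministic scan and the weak law of large numbers. The difference between the entry and exit residuals of a node was shown to control the rate of its layer, at a total cost of $L\delta$ in uncovered probability. The argument covers any number of layers and arbitrarily correlated hidden variables, including the boundary of the region.

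\appendices

\section{Achievability of Theorem 1}
Fix a tuple in the closure of the set \eqref{eq:region}. Data processing gives $\mu_l\leq R_l$. Layers of rate zero thus have $\mu_l=0$, and they come last. We give them constant encoders and absorb their auxiliary variables into that of the last remaining layer, so we may assume that every $R_l>0$. Given $\delta\in(0,1)$, we can then choose auxiliary variables such that, for all $l$,
\begin{equation}\label{eq:slack}
I(X;V_l)<\frac{R_l}{1-\delta},\qquad I(Y_l;V_l)>\mu_l-\delta.
\end{equation}
The code reads only the first $m\triangleq\lfloor(1-\delta)n\rfloor$ source symbols. Bold letters denote sequences of length $m$, and $p$ applied to them denotes the product pmf.

\textbf{Code construction.} For $p(\mathbf x,\mathbf v_l)>0$, define
\begin{equation}\label{eq:g}
g_l(\mathbf x,\mathbf v_l)\triangleq\sum_{\mathbf y_l:\,p(\mathbf y_l|\mathbf x)>0}p(\mathbf y_l|\mathbf x)\log\frac{p(\mathbf y_l|\mathbf v_l)}{p(\mathbf y_l)}.
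\end{equation}
This is finite, because the Markov chain $V_l-X-Y_l$ gives $p(\mathbf y_l|\mathbf v_l)\geq p(\mathbf y_l|\mathbf x)p(\mathbf x|\mathbf v_l)$. Put $M_l\triangleq2^{nR_l}-1$. Let $G$ consist of the pairs $(\mathbf x,\mathbf v)$ of positive probability such that, for all $l$,
\begin{equation}\label{eq:G}
\log\frac{p(\mathbf x|\mathbf v_l)}{p(\mathbf x)}\leq\log(\delta M_l),\quad
g_l(\mathbf x,\mathbf v_l)\geq m(\mu_l-\delta).
\end{equation}
Under the product pmf, each left-hand side in \eqref{eq:G} is a sum of $m$ i.i.d. terms. The terms have means $I(X;V_l)$ and, by the same Markov chain, $I(Y_l;V_l)$, respectively. Also $\frac1m\log(\delta M_l)\to R_l/(1-\delta)$. By \eqref{eq:slack} and the weak law of large numbers, $\PP(G)\to1$. Lemma~\ref{lem}, applied to $(\mathbf X,\mathbf U_1,\dots,\mathbf U_L)$, now gives $A$ and $\phi$ with $\PP(\mathbf X\in A)\geq1-(L+1)\delta$ for all large $n$.

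\textbf{Encoding.} Let $Z_l=\phi_l(\mathbf X)$ if $\mathbf X\in A$, and let $Z_l$ be an extra symbol $\mathsf e$ otherwise. Then $Z_l$ takes fewer than $M_l+1=2^{nR_l}$ values. Moreover, $Z_{l+1}$ is a function of $Z_l$: a node is mapped to its parent, and $\mathsf e$ to $\mathsf e$. After numbering the values, this is an $(n,R_1,\dots,R_L)$ code.

\textbf{Relevance.} Set $q(\mathbf y_l|\mathbf v_l)\triangleq p(\mathbf y_l|\mathbf v_l)$ and $q(\mathbf y_l|\mathsf e)\triangleq p(\mathbf y_l)$. Then
\begin{subequations}
\begin{align}
I(Y_l^n;Z_l)\geq I(\mathbf Y_l;Z_l)
&\geq\EE\log\frac{q(\mathbf Y_l|Z_l)}{p(\mathbf Y_l)}\label{eq:r1}\\
&=\sum_{\mathbf x\in A}p(\mathbf x)\,g_l(\mathbf x,\phi_l(\mathbf x))\label{eq:r2}\\
&\geq\PP(\mathbf X\in A)\,m(\mu_l-\delta),\label{eq:r3}
\end{align}
\end{subequations}
where the second inequality in \eqref{eq:r1} holds because the difference of its sides is the conditional relative entropy between the true law of $\mathbf Y_l$ given $Z_l$ and $q$; \eqref{eq:r2} follows from \eqref{eq:g} by conditioning on $\mathbf X$; and \eqref{eq:r3} is due to \eqref{eq:G} and property 1) of Lemma~\ref{lem}. For large $n$ we have $m/n\geq1-2\delta$, and therefore
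\begin{equation*}
\frac1nI(Y_l^n;Z_l)\geq\big(1-(L+3)\delta\big)\mu_l-\delta,\qquad l=1,\dots,L.
\end{equation*}
Choosing $\delta$ small enough gives \eqref{eq:ach}. \hfill$\square$

\section{Converse of Theorem 1}
Take a code that satisfies \eqref{eq:ach}, and let $J$ be uniform on $[1:n]$ and independent of the source. Identify $(X,Y_1,\dots,Y_L)$ with $(X_J,Y_{1,J},\dots,Y_{L,J})$, and set
\begin{equation*}
U_l\triangleq(Z_l,X^{J-1},J).
\end{equation*}
Given $X_J$, the hidden variables at position $J$ are independent of $(X^n,J)$, so the joint pmf factors as Theorem~\ref{thm} requires. Since $Z_l$ determines $Z_{l+1},\dots,Z_L$, the variables $U_l$ and $V_l$ determine each other. The chain rule and the independence of the source symbols give
\begin{equation*}
nR_l\geq I(X^n;Z_l)=\sum_{i=1}^nI(X_i;Z_l,X^{i-1})=nI(X;V_l).
\end{equation*}
In the same way,
\begin{subequations}
\begin{align}
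n(\mu_l-\epsilon)&\leq\sum_{i=1}^nI(Y_{l,i};Z_l,Y_l^{i-1})\\
&\leq\sum_{i=1}^nI(Y_{l,i};Z_l,X^{i-1})=nI(Y_l;V_l),\label{eq:c}
\end{align}
\end{subequations}
where \eqref{eq:c} is data processing: given $X^{i-1}$, the sequence $Y_l^{i-1}$ is independent of $(X^n,Y_{l,i})$, and hence of $(Z_l,Y_{l,i})$. Thus \eqref{eq:region} holds with each $\mu_l$ replaced by $\max\{\mu_l-\epsilon,0\}$. Letting $\epsilon\to0$ places the tuple in the closure. \hfill$\square$

\end{document}
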